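# Exact rates and moment thresholds for sketch-and-project with momentum and acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which moments of the error converge for the momentum and accelerated variants of sketch-and-project in the `RidgeSketch` solver. Firstly, we find the exact decay exponent of the increasing momentum schedule on every problem. For the parameter $\eta=1/2$, where the known bound is $O(1/k)$, the mean square error decays like $k^{-(5-\sigma)/2}$ for an explicit eigenvalue $\sigma\in[0,1)$. The worst-case exponent of the moment of order $p\ge2$ is $p(18-p)/16$, and this moment converges on every problem exactly when $p\le18$. Secondly, we show that under acceleration with the theoretical parameters, any moment of order $p>2$ can grow exponentially. For coordinate sketches, enlarging one acceleration parameter by a factor proportional to $p$ is necessary and sufficient to prevent this. As a consequence, the factor $\log(1/\delta)$ in the leading term of the high probability complexity of accelerated coordinate descent on linear systems improves to $\sqrt{\log(1/\delta)}$.

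## 1 Introduction

Ridge regression with design matrix $X$, targets $\mathsf y$ and regularizer $\lambda>0$ is the problem
$$\min_w\ \tfrac12\|Xw-\mathsf y\|^2+\tfrac\lambda2\|w\|^2 .$$
Its optimality conditions form a linear system $Aw=b$ with $A\in\mathbb R^{m\times m}$ positive definite. The `RidgeSketch` solver of Gazagnadou, Ibrahim and Gower [GIG21] offers three versions of sketch-and-project for this system: the plain method, a method with increasing momentum, and an accelerated method.

All three have guarantees in mean square. For the plain method this gives convergence of all moments, as remarked in [GIG21, Section 5.1], because the error never increases. The other two methods give up this monotonicity, which leads to our objective.

> **Main objective:** Find which moments of the error converge under increasing momentum and under acceleration, and how fast.

| Method | The $p$th moment converges on every problem |
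|---|---|
| Plain (known) | for all $p$ |
| Increasing momentum with parameter $\eta$ | if and only if $p\le 12/\eta-6$ |
| Acceleration with the theoretical parameters | if and only if $p\le2$ |

Section 2 relates these results to earlier work and Section 3 fixes notation. Section 4 gives the rates for momentum, and Section 5 shows with coordinate sketches that their exponents are optimal. Section 6 treats acceleration and shows how to set its parameters for a prescribed moment.

## 2 Background and contributions

**Increasing momentum.** Sketch-and-project with constant momentum was analysed in [LR20]. The schedule of [GIG21, Corollary 6.3] builds on the iterate averaging of [SGD21] and gives the last iterate an $O(1/k)$ rate in expectation. Related schedules converge almost surely at rate $o(1/k)$ [SGD21]. Without momentum, a condition-free $O(k^{-3/4})$ last-iterate bound is proved in [DD26]. Without noise, polynomial decay under vanishing friction is well understood [SBC16, PS20].

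*Contributions.* We compute the mean square exponent for every matrix and sketch distribution (Theorem 4.3). The method is always asymptotically faster than its known bound, but it never converges linearly in mean square. Our results concern the schedule with constant $\eta$, not the capped and heuristic schedules in the experiments of [GIG21].

**Heavy tails.** Multiplicative noise can give stochastic gradient methods with constant parameters a heavy-tailed stationary law [GSZ21, HM21]. Here the system is consistent and the iterates converge, so the question concerns rates instead.

*Contributions.* We find the worst-case exponent of every moment of order at least two (Theorems 4.6 and 5.1), and the worst-case power law for the time after which the error stays small (Corollary 5.3).

**Acceleration.** Accelerated coordinate descent [Nes12, LS13] and accelerated sketch-and-project [TVW+17, GHRS18] are analysed through the expectation of a quadratic Lyapunov function. High probability bounds then follow from Markov's inequality. Nesterov's method with its deterministic parameters can diverge on finite sums [AR20].

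*Contributions.* Higher moments can diverge even with the parameters for which mean square acceleration is proved (Theorem 6.1). By adding a term to the usual Lyapunov function, we obtain accelerated convergence of any prescribed moment (Theorem 6.2) and a better high probability complexity (Corollary 6.3).

**Stochastic averaging.** Section 4 uses the perturbed test function method [Kus84]. The single oscillator behind Section 5 is a discrete relative of classical computations of moment Lyapunov exponents [ADN97] and of power laws for decaying random potentials [KLS98]. Theorem 4.3 uses a Perron–Frobenius argument for positive maps, as in [EH78].

*Contributions.* A linear system gives many oscillators, with arbitrary resonances and noncommuting noise. Lemma 4.4 shows that their worst case is no worse than that of a single oscillator.

## 3 The sketch-and-project method

Fix $W\succ0$, usually $W=A$, and let $w^*=A^{-1}b$. A random sketch $S\in\mathbb R^{m\times\tau}$ defines the orthogonal projection
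$$P=W^{-1/2}AS\,(S^\top AW^{-1}AS)^\dagger S^\top AW^{-1/2}.$$
Let $P_0,P_1,\dots$ be independent copies of $P$, and put
$$\bar P=\mathbb E P,\qquad \Delta=P-\bar P,\qquad \rho=\lambda_{\min}(\bar P),\qquad x_k=W^{1/2}(w^k-w^*).$$
A *problem* is a choice of $A$, $W$, sketch distribution and starting point with $\rho>0$ and $x_0\ne0$.

The plain method is $x_{k+1}=x_k-P_kx_k$. It satisfies $\mathbb E\|x_k\|^2\le(1-\rho)^k\|x_0\|^2$ [GR15]. Since $\|x_k\|\le\|x_0\|$, it also satisfies $\mathbb E\|x_k\|^p\le(1-\rho)^k\|x_0\|^p$ for all $p\ge2$.

We write $\mathbb E_k$ for expectation given $P_0,\dots,P_{k-1}$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants, which may depend on the problem.

## 4 Momentum

Fix $\eta\in(0,1)$ and let $c=1-\eta$ and $\zeta_k=ck$. Starting from $x_{-1}=x_0$, the method of [GIG21] is
$$x_{k+1}=x_k-\frac{\eta}{1+\zeta_{k+1}}P_kx_k+\frac{\zeta_k}{1+\zeta_{k+1}}(x_k-x_{k-1}).\tag{1}$$
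This section uses only that the $P_k$ are i.i.d. orthogonal projections with $\bar P\succ0$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\eta$ and the moment order.

### 4.1 Oscillator viewpoint

As in [SGD21, GIG21], put $d_k=x_k-x_{k-1}$ and $y_k=x_k+\zeta_kd_k$. Then (1) becomes
$$y_{k+1}=y_k-\eta P_kx_k,\qquad x_k=\frac{\zeta_kx_{k-1}+y_k}{1+\zeta_k}.\tag{2}$$
Define
$$\Omega=(\eta\bar P)^{1/2},\qquad \xi_k=\sqrt{\zeta_k}\,\Omega x_{k-1},\qquad u_k=(y_k,\xi_k),\qquad V_k=\|u_k\|^2 .$$
Then $V_0=\|x_0\|^2$ and
$$\eta c\rho\,(k+1)\|x_k\|^2\le V_{k+1}.\tag{3}$$
Also $V_k>0$ always, since otherwise $x_k=x_{k-1}=0$ and solving (1) backwards gives $x_0=0$.

Let $\mathcal C$ be the space of symmetric matrices commuting with $\bar P$. For $G\in\mathcal C$ and $u=(y,\xi)$, write $V^G(u)=\langle y,Gy\rangle+\langle\xi,G\xi\rangle$.

**Lemma 4.1** (Energy identity). *Let $G\in\mathcal C$ and $Q(a)=\langle\Omega a,G\Omega a\rangle$. Then*
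$$\mathbb E_kV^G(u_{k+1})=V^G(u_k)+\eta^2\langle x_k,\mathbb E[PGP]x_k\rangle-(1+\eta)Q(x_k)-\zeta_kQ(d_k).$$
*In particular,*
$$\mathbb E_kV_{k+1}=V_k-\|\Omega x_k\|^2-\zeta_k\|\Omega d_k\|^2.\tag{4}$$

*Proof.* The expected change of $\langle y,Gy\rangle$ is $\eta^2\langle x_k,\mathbb E[PGP]x_k\rangle-2\langle\Omega y_k,G\Omega x_k\rangle$, and
$$2\langle\Omega y_k,G\Omega x_k\rangle=2Q(x_k)+\zeta_k\big(Q(x_k)-Q(x_{k-1})+Q(d_k)\big).$$
The change of $\langle\xi,G\xi\rangle$ is $(\zeta_k+c)Q(x_k)-\zeta_kQ(x_{k-1})$. Add the two changes and use $2-c=1+\eta$. ∎

Set $h_k=\zeta_k^{-1/2}$ and $\kappa_k=h_k/\sqrt\rho$, and suppose $\kappa_k\le1$. By (2),
$$\Omega x_k=h_k\xi_k+O(h_k^2)\|u_k\|,\qquad \Omega d_k=h_k^2\,\Omega y_k+O(h_k^3)\|u_k\|,\tag{5}$$
and $\xi_{k+1}=\frac{\sqrt{\zeta_k+c}}{1+\zeta_k}(\sqrt{\zeta_k}\,\xi_k+\Omega y_k)$. Hence, with $J(y,\xi)=(-\Omega\xi,\Omega y)$ and $n_k=-\eta(P_k-\bar P)x_k$,
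$$u_{k+1}=u_k+h_kJu_k+(n_k,0)+O(h_k^2)\|u_k\|,\tag{6}$$
where
$$\mathbb E_kn_k=0,\qquad \mathbb E_k\|n_k\|^2\le\eta\|\Omega x_k\|^2=O(h_k^2)V_k,\qquad \|n_k\|\le\|x_k\|=O(\kappa_k)\|u_k\|.\tag{7}$$

Thus one iteration is a noisy step of length $h_k$ along the rotation $e^{tJ}$. Let $\mathcal L\Psi(u)=\langle\nabla\Psi(u),Ju\rangle$ be the derivative along this rotation. The next lemma lets us remove any term $\mathcal L\Psi$ from a drift.

**Lemma 4.2.** *Let $\Psi$ be positively homogeneous of degree $2q$ and $C^2$ away from the origin. Suppose $\Psi$, its gradient and its Hessian have norm at most $L$ on the unit sphere. If $\kappa_k$ is below a small constant, then*
$$\mathbb E_k[h_{k+1}\Psi(u_{k+1})]=h_k\Psi(u_k)+h_k^2\,\mathcal L\Psi(u_k)+O(Lh_k^3)V_k^q .$$

*Proof.* By (6) and (7), $\|u_{k+1}-u_k\|\le\|u_k\|/2$ and $\mathbb E_k\|u_{k+1}-u_k\|^2=O(h_k^2)V_k$. Taylor's formula gives $\mathbb E_k\Psi(u_{k+1})=\Psi(u_k)+h_k\mathcal L\Psi(u_k)+O(Lh_k^2)V_k^q$. Multiply by $h_{k+1}=h_k+O(h_k^3)$. ∎

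### 4.2 The exact rate in mean square

The error oscillates, so we state two-sided bounds for its maximum over a window.

**Theorem 4.3.** *Let*
$$\sigma=\max_{0\ne G\in\mathcal C}\frac{\mathbb E\operatorname{tr}(\Delta G\Delta G)}{\operatorname{tr}(\bar PG^2)},\qquad a(\sigma)=\frac{3-\eta-\eta\sigma}{2(1-\eta)}.$$
*For all $x_0$ outside a proper subspace,*
$$\max_{k\le j\le2k}\mathbb E\|x_j\|^2\asymp k^{-a(\sigma)}.$$
*For any other $x_0\ne0$, the same holds with some $\sigma'\in[0,\sigma]$ in place of $\sigma$. Moreover,*
$$1-\operatorname{tr}(\bar P^2)/\operatorname{tr}(\bar P)\le\sigma\le1-\rho.$$

*Proof.* Let $\Pi(B)=\sum_lE_lBE_l$, where the $E_l$ project onto the eigenspaces of $\bar P$. Define on $\mathcal C$ the map
$$\mathcal T(G)=\bar P^{-1/2}\,\Pi(\mathbb E[\Delta G\Delta])\,\bar P^{-1/2}.$$
It preserves the Loewner order, and $\operatorname{tr}(\bar PG'\mathcal T(G))=\mathbb E\operatorname{tr}(G'\Delta G\Delta)$ for $G,G'\in\mathcal C$. So $\mathcal T$ is self-adjoint for the inner product $\operatorname{tr}(\bar PG'G)$, and $\sigma$ is its largest eigenvalue.

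Call a subspace *invariant* if $P$ maps it into itself almost surely. Suppose first that only $0$ and $\mathbb R^m$ are invariant.

If $G=G_+-G_-$ attains the maximum, then so does $G_++G_-$, because $\operatorname{tr}(\Delta G_+\Delta G_-)\ge0$. We may thus take $G\succeq0$, with $\mathcal T(G)=\sigma G$. If $G'$ projects onto $\ker G$, then
$$\mathbb E\|G^{1/2}\Delta G'\|_F^2=\sigma\operatorname{tr}(\bar PG'G)=0.$$
So $\Delta$ preserves $\ker G$ almost surely. Since $\bar P$ also preserves it, $\ker G$ is invariant, and therefore $G\succ0$.

For the rest of this proof, constants may depend on the problem. Let $B=\bar P^{-1/2}\mathbb E[PGP]\bar P^{-1/2}$, so that $\Pi(B)=\sigma G+G\bar P$. Lemma 4.1 and (5) give
$$\mathbb E_kV^G(u_{k+1})=V^G(u_k)+h_k^2F(u_k)+O(h_k^3)V_k,$$
where
$$F(u)=\langle\xi,(\eta B-(1+\eta)G)\xi\rangle-\eta\langle y,G\bar Py\rangle .$$
Along the rotation, $\xi(t)=\cos(t\Omega)\xi+\sin(t\Omega)y$ and $y(t)=\cos(t\Omega)y-\sin(t\Omega)\xi$. For symmetric $M$, both $\langle\xi(t),M\xi(t)\rangle$ and $\langle y(t),My(t)\rangle$ therefore have time average $\frac12V^{\Pi(M)}(u)$. Consequently there is a finite Fourier expansion
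$$F(e^{tJ}u)=-\Lambda V^G(u)+\sum_{\omega\ne0}e^{i\omega t}F_\omega(u),\qquad\Lambda=\tfrac12(1+\eta-\eta\sigma).$$
The real quadratic form $\Psi=\sum_{\omega\neq0}F_\omega/(i\omega)$ satisfies $F=-\Lambda V^G+\mathcal L\Psi$.

Put $\Phi_k=V^G(u_k)-h_k\Psi(u_k)$. For large $k$ it is comparable to $V_k$, and Lemma 4.2 gives
$$\mathbb E\Phi_{k+1}=\Big(1-\frac{\Lambda}{ck}+O(k^{-3/2})\Big)\mathbb E\Phi_k.$$
Thus $\mathbb EV_k\asymp k^{-\Lambda/c}=k^{1-a(\sigma)}$.

In general, $\mathbb R^m$ is an orthogonal sum of minimal invariant subspaces, on which (1) decouples. Each has its own $\sigma_l\ge0$ and $G_l\succ0$. Hence $\mathbb EV_k\asymp k^{1-a(\sigma')}$, where $\sigma'$ is the largest $\sigma_l$ among the subspaces in which $x_0$ has a nonzero component. The estimate for $x_j$ follows from (3) and Lemma A.1.

It remains to identify $\max_l\sigma_l$. If $\mathcal T(G)\preceq rG$ for some $G\succ0$ in $\mathcal C$, then the spectral radius of $\mathcal T$ is at most $r$, because every element of $\mathcal C$ lies between two multiples of $G$. Taking $G=\bigoplus_lG_l$ gives $\sigma\le\max_l\sigma_l$, and the reverse inequality holds by definition. Likewise $\mathcal T(I)=I-\bar P$ gives $\sigma\le1-\rho$. The lower bound on $\sigma$ is the quotient at $G=I$. ∎

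The value $\eta=1/2$ optimizes the bound of [GIG21]. For this value the exponent is $(5-\sigma)/2$, which lies in $(2,5/2]$ whatever the matrix and the sketch.

### 4.3 Convergence theorem for higher moments

Higher moments depend on the variance of the energy. We work in an eigenbasis of $\bar P$, with eigenvalues $\rho_i$, and put $\omega_i=\sqrt{\eta\rho_i}$. Define
$$R(y,\xi)=\sum_{i,j}\frac{(\omega_iy_i\xi_j+\omega_jy_j\xi_i)^2}{\omega_i^2+\omega_j^2}\le2\|y\|^2\|\xi\|^2 .$$

**Lemma 4.4** (Variance bound). *For all $x,y\in\mathbb R^m$,*
$$\mathbb E\langle y,Px\rangle^2\le\frac1{2\eta}R(y,\Omega x).\tag{8}$$
*Furthermore, $R(u)=\frac14\|u\|^4+\mathcal LF_2(u)$ for a quartic form $F_2$ whose value, gradient and Hessian are $O(\rho^{-1/2})$ on the unit sphere.*

*Proof.* Let $M=\frac12(yx^\top+xy^\top)$. By Cauchy–Schwarz,
$$\langle y,Px\rangle^2\le\tfrac12\langle y,Px\rangle^2+\tfrac12\|Py\|^2\|Px\|^2=\|PMP\|_F^2.$$
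Write $M=N+N^\top$ with $N_{ij}=\rho_jM_{ij}/(\rho_i+\rho_j)$. Then $\|PMP\|_F\le2\|PN\|_F$, and
$$4\,\mathbb E\|PN\|_F^2=4\sum_{i,j}\rho_iN_{ij}^2=2\sum_{i,j}\frac{\rho_i\rho_j}{\rho_i+\rho_j}M_{ij}^2=\frac{R(y,\Omega x)}{2\eta}.$$

For the second claim, put
$$E_i=y_i^2+\xi_i^2,\qquad D_i=y_i^2-\xi_i^2,\qquad g_i=\frac{y_i\xi_i}{\omega_i},\qquad t_{ij}=\frac{\omega_i^2}{\omega_i^2+\omega_j^2}.$$
Then $\mathcal LE_i=0$, $\mathcal Lg_i=D_i$ and $\mathcal LD_i=-4\omega_i^2g_i$. Expanding the squares in $R$ gives
$$R=\tfrac12\sum_{i,j}t_{ij}\big[(E_i+D_i)(E_j-D_j)+4\omega_j^2g_ig_j\big]=\tfrac12\sum_{i,j}t_{ij}E_iE_j+\mathcal LF_2,$$
where
$$F_2=\tfrac12\sum_{i,j}t_{ij}(g_iE_j-E_ig_j-g_iD_j).$$
Since $t_{ij}+t_{ji}=1$, we have $\frac12\sum t_{ij}E_iE_j=\frac14\|u\|^4$.

Each term of $F_2$ is a coefficient of size $O(\rho^{-1/2})$ times two quadratic forms of norm at most one, in $(y_i,\xi_i)$ and in $(y_j,\xi_j)$ respectively. By Cauchy–Schwarz in $i$ and in $j$, $F_2$ is the diagonal of a 4-linear form of norm $O(\rho^{-1/2})$. This bounds its derivatives. ∎

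No difference $\omega_i-\omega_j$ appears in a denominator, so resonances cause no loss. Define
$$\Lambda(q)=\frac{q(1+\eta\rho)}2-\frac{\eta q(q-1)}4 .$$

**Proposition 4.5.** *Let $q\ge1$. There are $k_0=\lceil C/\rho\rceil$ and functions $\Phi_k$ of $u_k$ such that, for $k\ge k_0$, we have $\frac12V_k^q\le\Phi_k\le2V_k^q$ and*
$$\mathbb E_k\Phi_{k+1}\le\Big(1-\frac{\Lambda(q)+O(\kappa_k)}{ck}\Big)\Phi_k.\tag{9}$$
*If $P$ is a scalar Bernoulli$(\rho)$ variable, this holds with equality for every real $q$, after adding $\eta\rho q(q-1)/4$ to $\Lambda(q)$.*

*Proof.* Choose $k_0$ so that $\kappa_k$ is small, drop the index $k$, and let $Y=V_{k+1}-V_k$. Since $\langle u,Ju\rangle=0$, (6) gives $Y=2\langle y,n\rangle+O(h^2V+\|n\|^2)$. By (4), (5) and (7), we have $|Y|=O(\kappa)V$ and
$$\mathbb E_kY=-h^2(\|\xi\|^2+\|\Omega y\|^2)+O(h^3)V,\qquad \mathbb E_kY^2=4\,\mathbb E_k\langle y,n\rangle^2+O(\kappa h^2)V^2.$$
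We use two inequalities, the second from (8) and (5):
$$\|\Omega y\|^2\ge\eta\rho\|y\|^2,\qquad 4\,\mathbb E_k\langle y,n\rangle^2\le2\eta R(y,\Omega x)=2\eta h^2R(u)+O(h^3)V^2.\tag{10}$$
Expand $(V+Y)^q$ to second order. The remainder has expectation $O(\kappa h^2)V^q$, so
$$\mathbb E_kV_{k+1}^q\le V^q+h^2\Big[-qV^{q-1}(\|\xi\|^2+\eta\rho\|y\|^2)+\eta q(q-1)V^{q-2}R\Big]+O(\kappa h^2)V^q.$$

With $F_1=\frac{1-\eta\rho}2\sum_ig_i$ we have $\|\xi\|^2+\eta\rho\|y\|^2=\frac{1+\eta\rho}2V-\mathcal LF_1$. Since $\mathcal LV=0$, Lemma 4.4 shows that the bracket equals $-\Lambda(q)V^q+\mathcal L\Psi$, where
$$\Psi=qV^{q-1}F_1+\eta q(q-1)V^{q-2}F_2.$$
Lemma 4.2 applies with $L=O(\rho^{-1/2})$. Hence $\Phi_k=V_k^q-h_k\Psi(u_k)=(1+O(\kappa_k))V_k^q$ satisfies (9).

In the Bernoulli case, the first inequality in (10) is an equality. So is the second, once its right side is multiplied by $1-\rho$. The assumption $q\ge1$ was used only for the direction of these inequalities. ∎

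The worst-case exponent will be
$$\alpha(q)=\frac{q\,(6-3\eta-\eta q)}{4(1-\eta)}.$$

**Theorem 4.6.** *For every problem, every $q\ge1$ and every $k$,*
$$\mathbb E\|x_k\|^{2q}\le C\rho^{-C}\,(1+\rho k)^{-\alpha(q)-\eta\rho q/(2c)}\,\|x_0\|^{2q}.$$
*For $q=1$ the factor $\rho^{-C}$ can be omitted.*

*Proof.* Lemma A.2 covers $k\le k_0$ and gives $\mathbb EV_{k_0}^q\le C\rho^{-C}V_0^q$. Since $\sum_{k\ge k_0}\kappa_k/k=O(1)$, iterating (9) gives
$$\mathbb EV_k^q\le C(k/k_0)^{-\Lambda(q)/c}\,\mathbb EV_{k_0}^q\qquad(k\ge k_0).$$
Now use (3) and $q+\Lambda(q)/c=\alpha(q)+\eta\rho q/(2c)$.

For $q=1$, Lemma A.2 is not needed. Indeed, (4) gives $\mathbb EV_k\le V_0$. Also $\mathbb E\|x_k\|^2\le V_0$, since $x_k$ is a convex combination of $y_0,\dots,y_k$. ∎

For $\eta=1/2$ we obtain $\mathbb E\|x_k\|^2\le C(1+\rho k)^{-2}\|x_0\|^2$ with an absolute constant. The analysis of [GIG21] gives $4(\rho k)^{-1}\|x_0\|^2$.

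## 5 Specialized theory for coordinate sketches

The exponent $\alpha(q)$ is approached on the simplest possible system.

**Theorem 5.1.** *Let $A=W=I_m$ with $m\ge2$, let $S$ be a uniformly random coordinate vector, and let $x_0=e_1$. Put*
$$\alpha_m(q)=\alpha(q)+\frac{\eta q(q+1)}{4cm}.$$
*Then $\mathbb E(V_k/k)^q\asymp k^{-\alpha_m(q)}$ for all real $q$, and*
$$\max_{k\le j\le2k}\mathbb E\|x_j\|^{2q}\asymp k^{-\alpha_m(q)}\qquad(q\ge1).$$

*Proof.* The iterates stay on the line through $e_1$, where $P$ acts as a Bernoulli$(1/m)$ variable. Each $V_k$ takes finitely many values, all positive. Iterating the equality case of Proposition 4.5 gives the first claim. The second follows from (3) and Lemma A.1. ∎

**Corollary 5.2** (Moment threshold). *Let $p>0$. The iterates (1) satisfy $\mathbb E\|x_k\|^p\to0$ on every problem if and only if $p\le12/\eta-6$.*

*Proof.* If $2\le p\le12/\eta-6$, then $\alpha(p/2)\ge0$, and Theorem 4.6 gives convergence because $\rho>0$. Jensen's inequality covers $p<2$. If $p>12/\eta-6$, then $\alpha_m(p/2)<0$ for large $m$, and the moment is unbounded by Theorem 5.1. ∎

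The same exponents govern how long the error can stay large. For $\epsilon\in(0,1)$, let $N_\epsilon=\sup\{k:\|x_k\|>\epsilon\|x_0\|\}$.

**Corollary 5.3.** *Let*
$$\alpha^*=\max_q\alpha(q)=\frac{9(2-\eta)^2}{16\,\eta(1-\eta)}.$$
*On every problem, $k^{\alpha^*}\,\mathbb P(N_\epsilon\ge k)$ is bounded. For every $\alpha'>\alpha^*$ there is a problem on which $\mathbb P(N_\epsilon\ge k)\ge k^{-\alpha'}$ for all large $k$.*

*Proof.* The maximum is attained at $q=3/\eta-3/2>1$. For this $q$, (9) shows that $\Phi_j/j^q$ is eventually a nonnegative supermartingale, with mean at most a multiple of $j^{-\alpha^*}$. By (3), the event $N_\epsilon\ge k$ forces it above a fixed positive level at some $j>k$. The maximal inequality proves the first claim.

For the second, take the problem of Theorem 5.1 and define $Y_k$ by $V_{k+1}/k=k^{Y_k}$. Then
$$\frac{\log\mathbb Ek^{qY_k}}{\log k}\to-\alpha_m(q)\qquad\text{for every real }q.$$
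The limit is a strictly convex quadratic. The Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], with speed $\log k$, therefore gives for each $t>0$
$$\liminf_k\frac{\log\mathbb P(Y_k>t)}{\log k}\ge-\max_q\big(qt+\alpha_m(q)\big).$$
The right side exceeds $-\alpha'$ when $m$ is large and $t$ is small. By Lemma A.1, $Y_k>t$ implies $N_\epsilon\ge k$ for large $k$. ∎

For $\eta=1/2$ we have $\alpha^*=81/16$. For the plain method, $N_\epsilon$ has an exponential tail.

## 6 Acceleration

Take parameters $0<\mu\le1/\nu\le1$ and put $s=\sqrt{\mu/\nu}$. In our coordinates, the accelerated method [GIG21, Algorithm 3] starts from $v_0=x_0$ and iterates
$$z_k=\frac{x_k+sv_k}{1+s},\qquad x_{k+1}=z_k-P_kz_k,\qquad v_{k+1}=(1-s)v_k+sz_k-\frac s\mu P_kz_k.\tag{11}$$
Let $\nu_*$ be the least number with $\mathbb E[P\bar P^{-1}P]\preceq\nu_*\bar P$. The theoretical parameters are $\mu=\rho$ and $\nu=\nu_*$, and they give $\mathbb E\|x_k\|^2\le2(1-s)^k\|x_0\|^2$ [TVW+17, GHRS18].

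We also use the least number $\bar\nu$ with $P\preceq\bar\nu\bar P$ almost surely, or equivalently $P\bar P^{-1}P\preceq\bar\nu P$. Clearly $\nu_*\le\bar\nu\le1/\rho$. For $W=A$ and a uniform coordinate sketch, $P=A^{1/2}e_ie_i^\top A^{1/2}/A_{ii}$ and $P\bar P^{-1}P=mP$. In that case $\nu_*=\bar\nu=m$ for every $A$.

> How large must $\nu$ be for the $p$th moment of the error to converge?

### 6.1 Divergence with the theoretical parameters

Let $X$ have $m\ge3$ columns, of which the first $m-1$ are orthonormal and the last two are equal. Take $W=A=X^\top X+\lambda I$, the uniform coordinate sketch, and an $x_0$ with nonzero first entry. Here $\rho=\lambda/(m(1+\lambda))$.

**Theorem 6.1.** *Let $p>2$ and $1\le K\le\max\{1,p/4\}$. Run (11) on this problem with $\mu=\rho$ and $\nu=K\nu_*$. For all large $m$, and then all small $\lambda$, the moment $\mathbb E\|x_k\|^p$ grows exponentially. For $p=4$ and $K=1$, one can take $m=3$.*

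*Proof.* The first coordinate evolves on its own, with $P_k$ acting as a Bernoulli$(1/m)$ variable. Restrict to this coordinate, and call step $k$ a *hit* if $P_k=1$. With $r_k=z_k-x_k$, (11) reads
$$x_{k+1}=(1-P_k)(x_k+r_k),\qquad r_{k+1}=\vartheta_1r_k-\vartheta_2P_k(x_k+r_k),$$
where $\vartheta_1=\frac{1-s}{1+s}$ and $\vartheta_2=\frac{1/\nu-s}{1+s}$.

After the first hit, $x=0$ and $r=-\vartheta_2x_0$, which is nonzero for small $\lambda$. The gaps between hits are independent copies of a geometric variable $T$ with mean $m$. A gap of length $t$ returns $x$ to $0$ and multiplies $r$ by
$$M(t)=\vartheta_1^t-\vartheta_2(1+\vartheta_1+\dots+\vartheta_1^{t-1}).$$
As $\lambda\to0$, we have $M(t)\to1-t/(Km)$. As $m\to\infty$, $T/m$ converges in law to a standard exponential variable $\mathcal E$.

We claim that $\mathbb E|1-\mathcal E/K|^p>1$. For $K=1$ this follows from $\mathbb E(1-\mathcal E)^2=1$ and the strict Jensen inequality. For $K\le p/4$, the event $\mathcal E>K$ alone contributes
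$$e^{-K}\Gamma(p+1)K^{-p}\ge e^{-p/4}(4/e)^p>1.$$
By Fatou's lemma, $\mathbb E|M(T)|^p>1$ for large $m$ and small $\lambda$. For $p=4$, $K=1$ and $m=3$, use instead $\mathbb E(1-T/3)^4=110/27$.

Let $f_t=\mathbb P(T=t)|M(t)|^p$ and $a_k=\mathbb E[|r_k|^p;\ \text{step }k-1\text{ is a hit}]$. Then $a_k>0$ and $a_k\ge\sum_{t=1}^{k-1}f_ta_{k-t}$. Since $\sum_tf_t>1$, there are $N$ and $\beta>1$ with $\sum_{t\le N}f_t\beta^{-t}\ge1$. By induction, $a_k\ge\beta^k\min_{j\le N}a_j\beta^{-j}$.

Finally, if step $k-1$ is a hit and step $k$ is not, then $x_{k+1}=r_k$. Hence $\mathbb E|x_{k+1}|^p\ge(1-1/m)a_k$. ∎

So already on a $3\times3$ ridge problem, the objective gap $\frac12\|x_k\|^2$ has exponentially decaying mean and exponentially growing variance.

### 6.2 Setting the parameters for higher moments

Theorem 6.1 shows that $\nu/\bar\nu$ must in general grow linearly with $p$. Linear growth is also enough.

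**Theorem 6.2.** *Let $p\ge2$, $\nu\ge25\,p\,\bar\nu$ and $0<\mu\le\min\{\rho,1/\nu\}$. On every problem, the iterates (11) satisfy*
$$\big(\mathbb E\|x_k\|^p\big)^{2/p}\le4\Big(1-\sqrt{\mu/\nu}\Big)^k\|x_0\|^2 .$$

*Proof.* Put $q=p/2$, $\theta=1/\nu$ and $|a|_*^2=\langle a,\bar P^{-1}a\rangle$. Then $s^2=\mu\theta$, $q\theta\le1/(50\bar\nu)$ and $\mu|a|_*^2\le\|a\|^2$. By continuity we may assume $\mu<\theta$, so that $s<\theta$ and $\chi=\theta/(\theta-\mu)>1$.

Drop the index $k$ and mark the next iterate by a prime. Set
$$d=\frac s\theta v,\qquad\bar d=(1-s)d+\mu z,\qquad g=x-d .$$
Then $x'=z-Pz$ and $d'=\bar d-Pz$. So $g'=z-\bar d$ does not depend on the new sketch. We add this variable to the Lyapunov function of [GHRS18], and define
$$U=\|x\|^2+\chi\|g\|^2+2\theta|d|_*^2,$$
$$B=\|z\|^2+\chi\|g'\|^2+2\theta|\bar d|_*^2,\qquad Z=4\theta\langle\bar P^{-1}\bar d,Pz\rangle .$$
Initially $\chi\|g\|^2\le\|x_0\|^2$ and $\theta|d|_*^2\le\|x_0\|^2$, so $U_0\le4\|x_0\|^2$. It thus suffices to prove
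$$\mathbb E_k(U')^q\le(B-\mathbb E_kZ)^q\qquad\text{and}\qquad 0\le B-\mathbb E_kZ\le(1-s)U.$$
We may assume $B>0$, since $B=0$ implies $U'=0$. Note that
$$\mathbb E_kZ=4\theta\langle\bar d,z\rangle=4\theta\langle z-g',z\rangle\le6\theta B<B.\tag{12}$$

*Step 1: the deterministic inequality.* From $(1+s)z=x+\theta d$ we get
$$(1-s)x=z-\theta\bar d,\qquad(1-s)g=(1+\mu)g'-(\theta-\mu)\bar d .$$
Use $\|x\|^2\ge2\langle x,z\rangle-\|z\|^2$, the same inequality for $g$ and $g'$, and convexity of $|\cdot|_*^2$ at $\bar d=(1-s)d+s(\mu z/s)$. These give
$$\begin{aligned}
(1-s)\|x\|^2&\ge(1+s)\|z\|^2-2\theta\langle\bar d,z\rangle,\\
(1-s)\chi\|g\|^2&\ge\chi(1+s+2\mu)\|g'\|^2+2\theta\|\bar d\|^2-2\theta\langle\bar d,z\rangle,\\
2(1-s)\theta|d|_*^2&\ge2\theta|\bar d|_*^2-2s\|z\|^2 .
\end{aligned}$$
Since $z=g'+\bar d$, Young's inequality gives $s\|z\|^2\le(s+\mu)\|g'\|^2+(s+\theta)\|\bar d\|^2$. Adding the three lines therefore yields $(1-s)U\ge B-\mathbb E_kZ$.

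*Step 2: the random inequality.* Since $2\theta|Pz|_*^2\le2\theta\bar\nu\|Pz\|^2\le\frac1{25}\|Pz\|^2$, we have
$$0\le U'\le B-Z-\tfrac{24}{25}\|Pz\|^2.$$
Define
$$a=\frac{qZ}B,\qquad t=\frac{24q\|Pz\|^2}{25B},\qquad\omega=\frac{50q\theta^2\|P\bar P^{-1}\bar d\|^2}{3B}.$$
Then $(U')^q\le B^qe^{-a-t}$, and $a^2\le t\omega$ by Cauchy–Schwarz. From (12) and $2\theta|\bar d|_*^2\le B$,
$$\mathbb E_ka\le6q\theta\le\frac1{6\bar\nu},\qquad\mathbb E_k\omega\le\frac{25}3q\theta\le\frac1{6\bar\nu}.$$
Let $L$ be the conditional essential supremum of $t$. The inequality $P\preceq\bar\nu\bar P$ gives $\omega\le1/6$ and $L\le\bar\nu\,\mathbb E_kt$. We claim that
$$\mathbb E_ke^{-a-t}\le1-\mathbb E_ka.\tag{13}$$

If $L\le1$, then $|a|\le1/2$ and $a^2\le t$. Hence $e^{-a-t}\le e^{-a-a^2}\le1-a$, which gives (13).

If $L>1$, use $|a|\le(t+\omega)/2$ and the convexity of $e^{-t/2}$ on $[0,L]$ to get
$$e^{-a-t}\le e^{\omega/2}e^{-t/2}\le e^{-t/2}+\omega\le1-\frac t{3L}+\omega .$$
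The expectation is at most $1-\frac1{3\bar\nu}+\frac1{6\bar\nu}\le1-\mathbb E_ka$, so (13) holds again.

By (13) and Bernoulli's inequality,
$$\mathbb E_k(U')^q\le B^q(1-q\,\mathbb E_kZ/B)\le(B-\mathbb E_kZ)^q.\qquad∎$$

Choosing $p$ according to the desired confidence gives the following complexity.

**Corollary 6.3.** *Let $\epsilon,\delta\in(0,1)$, $\ell_1=\log\frac2\epsilon$ and $\ell_2=\log\frac4{\epsilon^2\delta}$. Run (11) with $\nu=25\bar\nu\ell_2/\ell_1$ and $\mu=\min\{\rho,1/\nu\}$. Then*
$$k\ge\max\Big\{20\sqrt{\frac{\bar\nu}\rho\,\ell_1\ell_2},\ 100\,\bar\nu\ell_2\Big\}\quad\Longrightarrow\quad\mathbb P\big(\|x_k\|>\epsilon\|x_0\|\big)\le\delta .$$

*Proof.* The condition says $sk\ge4\ell_1$. Apply Theorem 6.2 with $p=\ell_2/\ell_1\ge2$. By Markov's inequality, the probability is at most $(2e^{-sk/2}/\epsilon)^p\le e^{-\ell_2}\le\delta$. ∎

For coordinate descent, the mean square theory gives $O(\sqrt{m/\rho}\,\ell_2)$ iterations. Corollary 6.3 replaces $\ell_2$ by $\sqrt{\ell_1\ell_2}$ in the term that depends on the conditioning. A term of order $m\log(1/\delta)$ is unavoidable, since a given coordinate is missed for $k$ steps with probability $(1-1/m)^k$. For other sketches $\bar\nu$ can be much larger than $\nu_*$, and in that case we claim no improvement.

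## A Auxiliary lemmas

Both lemmas concern the momentum iterates (1).

**Lemma A.1.** *For $k\ge1$ there are deterministic weights $a_j\ge0$, with sum at most $15\sqrt k$, such that $\sqrt{V_{k+1}}\le\sum_{j=k}^{2k}a_j\|x_j\|$. Consequently, for $q\ge1$,*
$$\mathbb EV_{k+1}^q\le(225k)^q\max_{k\le j\le2k}\mathbb E\|x_j\|^{2q}.$$

*Proof.* Let $n=\lceil\sqrt k\rceil\le k$ and $\Sigma=\sum_{j=k}^{k+n}\|x_j\|$. The definition of $y_j$ gives
$$\sum_{j=k+1}^{k+n}y_j=\zeta_{k+n}x_{k+n}-\zeta_kx_k+\sum_{j=k+1}^{k+n}(x_j-cx_{j-1}).$$
By (2), each $y_j$ in this sum is within distance $\Sigma$ of $y_{k+1}$. Dividing by $n$, we obtain
$$\|y_{k+1}\|\le2\sqrt k\,(\|x_k\|+\|x_{k+n}\|)+3\Sigma.$$
Also $\|\xi_{k+1}\|\le\sqrt{2k}\,\|x_k\|$ and $n+1\le3\sqrt k$. This proves the first claim, and Minkowski's inequality gives the second. ∎

**Lemma A.2.** *Let $q\ge1$ and $\tilde V_k=V_k+\|x_{k-1}\|^2$. Then $\mathbb E\tilde V_k^q\le C(k+1)^C\|x_0\|^{2q}$.*

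*Proof.* By (2) and convexity,
$$\|x_k\|^2\le\tilde V_k,\qquad\|x_k\|^2\le\|x_{k-1}\|^2+\frac{V_k}{1+\zeta_k},\qquad\|\Omega x_k\|^2\le\frac{V_k}{1+\zeta_k}.$$
By (4), $V_{k+1}-V_k\le V_{k+1}-\mathbb E_kV_{k+1}=\langle2y_k-\eta x_k,n_k\rangle$. Therefore
$$0\le\tilde V_{k+1}\le\Big(1+\frac1{1+\zeta_k}+t\Big)\tilde V_k,$$
where $\mathbb E_kt=0$, $|t|\le3$ and $\mathbb E_kt^2\le9/(1+\zeta_k)$. Since $(1+r)^q\le1+qr+Cr^2$ on $[-1,4]$, we get
$$\mathbb E_k\tilde V_{k+1}^q\le\Big(1+\frac{C}{k+1}\Big)\tilde V_k^q.$$
Iterating from $\tilde V_0=2\|x_0\|^2$ completes the proof. ∎
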